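# Path-Length Regret and Acceleration: The exact speed limit of linear online algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a linear first-order algorithm can converge on a static problem if its dynamic regret must obey a path-length bound on all time-varying ones. The objectives are strongly convex and smooth with condition ratio $\kappa$, and the algorithm may have unbounded memory and time-varying coefficients. For one gradient per round and dimension at least two, we determine the best rate exactly for every $\kappa$. It equals the heavy-ball rate if and only if $\kappa\le 3+2\sqrt2$. Its exponent is at most $2.7995\ldots$ times that of gradient descent, and this constant is sharp. Every faster linear algorithm suffers exponential regret on quadratics whose minimizer never moves. The limit is approached by periodic algorithms with two state vectors, whereas for $\kappa>3+2\sqrt2$ time-invariant algorithms of any order stay bounded away from it. With $p$ gradients per round, the best exponent is of order $\min\{p^2/\kappa,\,p/\sqrt\kappa\}$.

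## I. INTRODUCTION

For strongly convex and smooth losses, the dynamic regret of online gradient descent is controlled by the distance that the minimizer travels, however the losses change otherwise [2]–[4]. Jakob and Iannelli [1] automated the proof of such bounds for linear systems in feedback with a gradient oracle. They give two linear matrix inequalities (LMIs). The first uses pointwise integral quadratic constraints (IQCs) and certifies a path-length bound. The second uses variational IQCs and also charges for the variation of the functions and their gradients. In their experiments, the online Nesterov method passes the second test throughout, but fails the first beyond a condition ratio of roughly 8.

This failure could be due to the test, to this particular method, or to acceleration itself. We therefore ask: *among all linear algorithms with a path-length bound, what is the best convergence rate on a problem that happens to be static?*

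Each requirement is understood on its own. Gradient descent has the best rate that a pointwise IQC can certify for a time-invariant algorithm [5], and the heavy-ball method [6] has the best rate on static quadratics. Madden, Becker and Dall'Anese [7] showed that the latter can diverge on quadratics with alternating Hessians.

The closest earlier work is that of Ugrinovskii, Petersen and Shames [8]. They optimize the local rate of the heavy-ball method over its two parameters subject to the circle criterion, and find that Polyak's tuning is admissible for $\kappa<3+2\sqrt2$. Goujaud, Taylor and Dieuleveut [9] rule out acceleration of the same family on static nonquadratic objectives. Pasechnyuk-Vilensky and Takáč [10] compare realizations of the Chebyshev polynomial by their sensitivity to Hessian drift. To our knowledge, the trade-off between the two requirements has not been determined for general linear algorithms.

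Our main contribution is this trade-off, in the form of two explicit integrals. It yields the exact speed limit under a path-length bound. The lower bound comes from actual sequences of losses, so no refinement of the analysis can avoid it. We use two classical tools: potential theory for polynomial iterations [11] and the lattice realization of passive filters [12]. The central step is the explicit solution of an extremal problem that couples an interval with the disk around it.

Section II states the problem, and Section III develops the polynomial tools. Section IV contains the main results. Section V treats several gradients per round and constraints, and Section VI concludes.

**Notation.** We write $\overline{\mathbb D}$ for the closed unit disk, $\hat{\mathbb C}$ for the Riemann sphere, $\otimes$ for the Kronecker product and $\mathrm{vec}(a,b)$ for a vertical stack. Complex square roots are principal. Standard facts on subharmonic functions and harmonic measure can be found in [13].

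## II. PROBLEM SETUP

### A. Dynamic Regret

Fix $0<m<L$ and let $\kappa=L/m$. In round $t$, the algorithm plays $x_t\in\mathbb R^d$ and then receives an $m$-strongly convex and $L$-smooth loss $f_t$ with minimizer $x_t^\star$. The regret, path length and squared path length are

$$
\mathcal R_T=\sum_{t=1}^T \big(f_t(x_t)-f_t(x_t^\star)\big),\qquad
\mathcal P_T=\sum_{t=1}^T\|x_t^\star-x_{t+1}^\star\|,\qquad
\mathcal S_T=\sum_{t=1}^T\|x_t^\star-x_{t+1}^\star\|^2 .
$$

An algorithm *has a path-length bound* if there is a finite-valued function $\Omega$ such that

$$
\mathcal R_T\le\Omega\big(\|x_1-x_1^\star\|,\mathcal P_T\big) \tag{1}
$$

for all $T$, all $x_1$ and all loss sequences. This weak requirement suffices for our lower bounds. Our algorithms satisfy

$$
\mathcal R_T\le C\big(\|x_1-x_1^\star\|^2+\mathcal S_T\big), \tag{2}
$$

which implies (1) because $\mathcal S_T\le\mathcal P_T^2$.

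Set

$$
\sigma=\frac{\kappa-1}{\kappa+1},\qquad z_0=\frac1\sigma,\qquad \tau_0=\log z_0,\qquad \lambda(z)=\frac{L+m}{2}-\frac{L-m}{2}\,z .
$$

Then $\lambda$ maps $[-1,1]$ onto $[m,L]$, and $\lambda(z_0)=0$. The gradient step $\mathcal T_t(y)=y-\frac{2}{L+m}\nabla f_t(y)$ satisfies the standard contraction estimate

$$
\|\mathcal T_t(y)-x_t^\star\|\le\sigma\|y-x_t^\star\|. \tag{3}
$$

This is the pointwise IQC of [1], [14] in different coordinates.

### B. Linear First-Order Algorithms

A *linear algorithm* with $p$ gradients per round queries the points

$$
y_t^i=x_1-\sum_{(r,j)\prec(t,i)}h_{t,i}^{r,j}\,\nabla f_r(y_r^j),\qquad i=1,\dots,p, \tag{4}
$$

and plays $x_t=y_t^1$. Here $\prec$ is the lexicographic order. The coefficients are real numbers fixed in advance, and may depend on $m$ and $L$. This includes the explicit unconstrained state-space algorithms of [1] whose matrices have the form $A\otimes I_d$, started at the equilibrium state corresponding to $x_1$. It also includes all predetermined stepsize, momentum and restart schedules.

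Consider $\limsup_t\|x_t-x^\star\|^{1/t}$ when all losses share a minimizer $x^\star$.

- The *static rate* $\rho_{\rm s}$ is its supremum over all $x_1$ and all constant sequences $f_t=f$ with $f$ quadratic.
- The *varying rate* $\rho_{\rm v}$ is its supremum over all $x_1$ and all sequences with a common minimizer.

Restricting $\rho_{\rm s}$ to quadratics only strengthens a lower bound on it. Since $\mathcal R_T\ge\frac m2\|x_T-x^\star\|^2$, a path-length bound forces $\rho_{\rm v}\le1$. Table I compares our results with the closest earlier ones.

**TABLE I.** Rate optimization for linear algorithms.

| Ref. | Algorithms | Quantity determined |
|---|---|---|
| [5] | time-invariant, $p=1$ | best $\rho_{\rm v}$ certified by the pointwise IQC |
| [8] | heavy ball | best $\rho_{\rm s}$ under the circle criterion |
| Thm. 6 | all of (4), $p=1$ | trade-off between $\rho_{\rm s}$ and $\rho_{\rm v}$, exactly |
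| Thm. 7 | all of (4), $p=1$ | best $\rho_{\rm s}$ under (1), exactly |
| Thm. 9 | all of (4), any $p$ | best $\log(1/\rho_{\rm s})$ under (1), up to constants |

## III. POLYNOMIALS FOR VARYING CURVATURE

### A. Residual Polynomials

Run (4) on complex scalars with $x_1=1$, replacing $\nabla f_r(y)$ by $\lambda(z_r)y$. By induction, $x_{t+1}=Q_t(z_1,\dots,z_t)$ for a real polynomial $Q_t$ of degree at most $p$ in each variable. Put $P_t(z)=Q_t(z,\dots,z)$. Then

$$
\deg P_t\le pt,\qquad P_t(z_0)=1,\qquad \limsup_t|P_t(z)|^{1/t}\le\rho_{\rm s}\quad\text{for }z\in[-1,1], \tag{5}
$$

where the last property follows from the loss $\frac12\lambda(z)\|x\|^2$.

Varying Hessians can also imitate a complex curvature. Related planar constructions appear in [7], [9].

**Lemma 1.** *Let $p=1$, $d\ge2$ and $z\in\overline{\mathbb D}$. There are an initial point and a sequence of admissible quadratic losses, all minimized at $0$, with $\|x_{t+1}\|=|P_t(z)|$ for all $t$.*

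*Proof.* Identify a plane in $\mathbb R^d$ with $\mathbb C$ and let $x_1=1$. Any two plane vectors of equal length are exchanged by a reflection. Hence there is a symmetric matrix $Z_t$, equal to $|z|$ times a reflection on the plane and to zero on its complement, that maps $P_{t-1}(z)$ to $zP_{t-1}(z)$. Let

$$
f_t(x)=\tfrac12x^\top\Big(\tfrac{L+m}2I_d-\tfrac{L-m}2Z_t\Big)x .
$$

Its Hessian has spectrum in $[m,L]$. By induction, $x_t=P_{t-1}(z)$ and $\nabla f_t(x_t)=\lambda(z)x_t$. ∎

Thus $P_t$ should be small on $[-1,1]$ but must not grow on $\overline{\mathbb D}$.

### B. The Extremal Function

For $s\in(0,1]$, define

$$
K(s)=\int_0^{\tau_0}\sqrt{\frac{1+\sqrt{1+s^2/\sinh^2\tau}}{2}}\;d\tau,\qquad
J(s)=\frac s2\int_0^1\sqrt{\frac{1-x}{x(1-s^2x^2)}}\;dx . \tag{6}
$$

We omit the argument when $s$ is fixed. Let $\Gamma$ be the closure of $\{e^{i\theta}:|\sin\theta|>s\}$ and let $E=[-1,1]\cup\Gamma$. The set $\Gamma$ consists of two arcs if $s<1$ and is empty if $s=1$.

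**Lemma 2.** *There is a continuous subharmonic function $u$ on $\mathbb C$, with $u(\bar z)=u(z)$, such that:*

*(a) $u$ is harmonic off $E$, and $u(z)-\log|z|$ has a finite limit at infinity;*

*(b) $u=0$ on $[-1,1]$, and $u>0$ elsewhere;*

*(c) $u=J$ on $\Gamma$, $u\le J$ on $\overline{\mathbb D}$, and $u(z_0)=K$;*

*(d) if $s<1$, then $u$ is not harmonic in any neighborhood of $i$.*

*Proof.* For $|z|>1$, the number $w=(z-1/z)/2$ avoids the segment $[-i,i]$. Therefore

$$
F(z)=\sqrt{1-is/w}
$$

is holomorphic there, with $\operatorname{Re}F>0$ and $F(\infty)=1$. At $z=re^{i\theta}$, the sign of $\operatorname{Im}F$ is that of $-\cos\theta$. Hence $F$ extends continuously to the unit circle without $\pm1$, with

$$
F(e^{i\theta})=
\begin{cases}
-i\,\operatorname{sgn}(\cos\theta)\sqrt{s/\sin\theta-1}, & 0<\sin\theta<s,\\[2pt]
\sqrt{1-s/\sin\theta}, & \sin\theta<0\ \text{ or }\ \sin\theta\ge s .
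\end{cases} \tag{7}
$$

Define

$$
v(z)=\operatorname{Re}\int_1^zF(\eta)\,\frac{d\eta}{\eta}.
$$

The period of the integral is $2\pi i$, so $v$ is single-valued and harmonic on $|z|>1$. The singularities of $F$ at $\pm1$ have order $1/2$, so $v$ is continuous on $|z|\ge1$. Moreover, $v-\log|z|$ has a finite limit at infinity, and

$$
r\,\partial_rv=\operatorname{Re}F,\qquad \partial_\theta v=-\operatorname{Im}F .
$$

By (7), $v$ vanishes on the lower semicircle. On the upper semicircle it increases from $0$ to

$$
\int_0^{\arcsin s}\sqrt{s/\sin\theta-1}\;d\theta=2J ,
$$

as the substitution $\sin\theta=sx$ shows. It keeps this value while $\sin\theta\ge s$, and then decreases symmetrically to $0$. Since $\partial_rv>0$, we have $v>0$ on $|z|>1$.

For $\operatorname{Im}z\ge0$, set

$$
u(z)=u(\bar z)=
\begin{cases}
\frac12\big(v(z)+v(\bar z)\big), & |z|\ge1,\\[2pt]
\frac12\big(v(1/\bar z)-v(1/z)\big), & 0<|z|\le1,
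\end{cases}
$$

and let $u(0)=0$. The formulas agree on the circle because $v$ vanishes on its lower half. The behavior of $v$ at infinity gives continuity at $0$ and the limit in (a).

The function $u$ is harmonic outside the disk and in both open half-disks. It vanishes on $[-1,1]$, takes values in $(0,J]$ on the open semicircles, and equals $J$ on $\Gamma$. The maximum principle gives $0<u\le J$ in the half-disks. Furthermore,

$$
u(z_0)=\int_0^{\tau_0}\operatorname{Re}\sqrt{1-is/\sinh\tau}\;d\tau=K .
$$

This proves (b) and (c).

Along the open upper semicircle, $u$ is $C^1$ from each side. The outer radial derivative minus the inner one equals

$$
\tfrac12\operatorname{Re}\big(F(e^{i\theta})+F(e^{-i\theta})\big)+\tfrac12\operatorname{Re}\big(F(e^{i\theta})-F(e^{-i\theta})\big)=\operatorname{Re}F(e^{i\theta}).
$$

The distributional Laplacian of $u$ there is this jump times arc length. By (7), the jump is zero where $\sin\theta\le s$ and positive where $\sin\theta>s$. This proves (a), (d) and subharmonicity off $[-1,1]$. On $[-1,1]$, the sub-mean inequality follows from (b). ∎

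The next two lemmas show that $u$ solves the polynomial problem.

**Lemma 3.** *Let $P_t$ be polynomials with $\deg P_t\le pt$ and $P_t(z_0)=1$, and put $\ell(z)=\limsup_t\frac1{pt}\log|P_t(z)|$. If $\ell\le J-K$ on $\Gamma$ and $\ell\le a$ on $[-1,1]$ for some $a\in\mathbb R$, then $a\ge-K$.*

*Proof.* The closed sets $\{x\in[-1,1]:|P_t(x)|\le n^t\text{ for all }t\ge1\}$, $n\in\mathbb N$, cover $[-1,1]$. By Baire's theorem, one of them contains an interval. By the Bernstein–Walsh inequality, a polynomial of degree $k$ bounded by $1$ on that interval is bounded by $C^k$ on $\overline{\mathbb D}$. Hence the functions

$$
\varphi_t=\tfrac1{pt}\log|P_t|-u
$$

are bounded above on $E$, uniformly in $t$.

Each $\varphi_t$ is subharmonic off $E$ and bounded above near infinity, so it extends subharmonically to the domain $\hat{\mathbb C}\setminus E$. Let $\omega$ be the harmonic measure of this domain at $z_0$. Then $-K=\varphi_t(z_0)\le\int_E\varphi_t\,d\omega$. Fatou's lemma gives

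$$
-K\le a\,\omega([-1,1])-K\,\omega(\Gamma).
$$

The two weights sum to one and the first is positive. Thus $a\ge-K$. ∎

**Lemma 4.** *For every $\varepsilon>0$ there is a real polynomial $P$ of some degree $N\ge1$ with $P(z_0)=1$ and $|P|\le e^{N(u-K+\varepsilon)}$ on $\overline{\mathbb D}$.*

*Proof.* By Lemma 2 and the Riesz representation,

$$
u(z)=c+\int\log|z-\eta|\,d\mu(\eta)
$$

for a probability measure $\mu$ on $E$ that is invariant under conjugation. For even $N$, choose $N$ points of $E$ in conjugate pairs such that their normalized counting measures converge weakly to $\mu$. Let $M_N$ be the real monic polynomial with these zeros.

If $\zeta_N\to\zeta$ in $\overline{\mathbb D}$, truncating the logarithm from below shows that $\limsup_N\frac1N\log|M_N(\zeta_N)|\le u(\zeta)-c$. By compactness and continuity of $u$, we obtain $\frac1N\log|M_N|\le u-c+o(1)$ uniformly on $\overline{\mathbb D}$. Since $z_0\notin E$, we also have $\frac1N\log|M_N(z_0)|\to K-c$. Take $P=M_N/M_N(z_0)$ with $N$ large. ∎

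### C. A Lossless Realization

A residual polynomial does not determine how an algorithm behaves when the loss changes. We need a realization that retains the bound on the disk under all such changes. For plane rotations $R_0,\dots,R_N$, define

$$
V_0=R_0\begin{bmatrix}1\\0\end{bmatrix},\qquad
V_k(z)=R_k\begin{bmatrix}z&0\\0&1\end{bmatrix}V_{k-1}(z). \tag{8}
$$

The following factorization is known from filter design [12]. We include its short proof.

**Lemma 5.** *Every real polynomial $W$ of degree at most $N$ with $|W|\le1$ on $\overline{\mathbb D}$ is the first entry of $V_N$ for suitable rotations.*

*Proof.* By the Fejér–Riesz theorem, there is a real polynomial $\tilde W$ of degree at most $N$ with $|W|^2+|\tilde W|^2=1$ on the circle. Write $V=(W,\tilde W)^\top=\sum_kq_kz^k$. Then $V(1/z)^\top V(z)=1$. For $N\ge1$, the coefficient of $z^N$ gives $q_0^\top q_N=0$.

Choose $R_N$ so that the first entry of $R_N^\top q_0$ and the second entry of $R_N^\top q_N$ vanish. Then $\operatorname{diag}(1/z,1)R_N^\top V$ is a polynomial of degree at most $N-1$ with unit norm on the circle. Repeating this step ends with a constant unit vector. ∎

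Let $c_k$ be the first entry of $V_k(z_0)$, and suppose that all $c_k$ are nonzero. The *lattice algorithm* works in blocks of $N$ rounds with state $\xi_k=\mathrm{vec}(a_k,b_k)\in\mathbb R^{2d}$. A block that begins in round $t$ sets $\xi_0=V_0\otimes x_t$ and, for $k=0,\dots,N-1$, computes

$$
\xi_{k+1}=(R_{k+1}\otimes I_d)\begin{bmatrix}z_0c_k\,\mathcal T_{t+k}(x_{t+k})\\ b_k\end{bmatrix},\qquad x_{t+k+1}=\frac{a_{k+1}}{c_{k+1}} . \tag{9}
$$

If all gradients are zero, then $\xi_k=V_k(z_0)\otimes x_t$ and the iterates do not move. Hence (9) has the form (4) with $p=1$.

## IV. MAIN RESULTS

### A. The Trade-off Between the Two Rates

**Theorem 6.** *Let $p=1$, $d\ge2$ and $s\in(0,1]$.*

*(i) Every linear algorithm with $\rho_{\rm v}\le e^{J(s)-K(s)}$ has $\rho_{\rm s}\ge e^{-K(s)}$.*

*(ii) For every $\varepsilon>0$, some algorithm (9) has*

$$
\rho_{\rm s}\le e^{-K(s)+\varepsilon},\qquad \rho_{\rm v}\le e^{J(s)-K(s)+\varepsilon}.
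$$

*If $J(s)+\varepsilon<K(s)$, this algorithm also satisfies (2).*

*Proof.* Part (i) follows from (5), Lemma 1 and Lemma 3.

For (ii), take $P$ from Lemma 4 with accuracy $\varepsilon/2$. By Lemma 2(c), Lemma 5 applies to $W=e^{-N(J-K+\varepsilon/2)}P$. Each $V_k(z_0)$ is a rotation of a nonzero vector. Arbitrarily small successive changes of $R_0,\dots,R_N$ therefore make all $c_k$ nonzero. Writing $W$ again for the first entry of $V_N$, we may thus assume

$$
|c_N|\ge e^{N(K-J-\varepsilon)},\qquad \max_{[-1,1]}|W/c_N|\le e^{N(-K+\varepsilon)} . \tag{10}
$$

Consider a block that begins in round $t$, and let

$$
\tilde\xi_k=\mathrm{vec}(\tilde a_k,\tilde b_k)=\xi_k-V_k(z_0)\otimes x_t^\star .
$$

Then $\|\tilde\xi_0\|=\|x_t-x_t^\star\|$ and $\tilde a_k=c_k(x_{t+k}-x_t^\star)$. By (8) and (9),

$$
\tilde\xi_{k+1}=(R_{k+1}\otimes I_d)\begin{bmatrix}z_0c_k\big(\mathcal T_{t+k}(x_{t+k})-x_t^\star\big)\\ \tilde b_k\end{bmatrix}. \tag{11}
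$$

For a static quadratic, $\mathcal T(y)-x^\star=\sigma Z(y-x^\star)$ with $Z$ symmetric and $\|Z\|\le1$. The upper entry in (11) is then $Z\tilde a_k$. One block therefore multiplies the error by $W(Z)/c_N$, and (10) gives the bound on $\rho_{\rm s}$.

For arbitrary losses, let $e_t=\|x_t-x_t^\star\|$ and $\delta_t=\sum_{k=0}^{N-1}\|x_{t+k}^\star-x_{t+k+1}^\star\|$. By (3),

$$
\|\mathcal T_{t+k}(y)-x_t^\star\|\le\sigma\|y-x_t^\star\|+2\delta_t .
$$

Since $z_0\sigma=1$ and rotations preserve norms, (11) yields $\|\tilde\xi_{k+1}\|\le\|\tilde\xi_k\|+2z_0|c_k|\delta_t$. Hence

$$
e_{t+k}\le\frac{e_t}{|c_k|}+C_1\delta_t,\qquad 0\le k\le N, \tag{12}
$$

where $C_1$ depends only on the algorithm. For a common minimizer, $\delta_t=0$, and so $\rho_{\rm v}\le|c_N|^{-1/N}\le e^{J-K+\varepsilon}$.

Finally, let $J+\varepsilon<K$, so that $|c_N|>1$. By causality we may take $f_t=f_T$ for $t>T$. The case $k=N$ of (12) is a stable scalar recursion for the errors at the starts of the blocks. Apply Young's convolution inequality to it, and use (12) inside the blocks. Since each $\delta_t$ is a sum of $N$ increments, we obtain

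$$
\sum_{t=1}^Te_t\le C_2(e_1+\mathcal P_T),\qquad \sum_{t=1}^Te_t^2\le C_2(e_1^2+\mathcal S_T). \tag{13}
$$

Smoothness gives $\mathcal R_T\le\frac L2\sum_te_t^2$, which proves (2). ∎

The curve $s\mapsto(e^{-K(s)},e^{J(s)-K(s)})$ runs from gradient descent, with rates $(\sigma,\sigma)$ as $s\to0$, to the heavy-ball static rate at $s=1$. The bound on $\rho_{\rm v}$ in (ii) used only (3). Pointwise IQCs with periodic storage functions therefore suffice to approach the whole curve.

When $J+\varepsilon<K$, the static rate in (ii) holds for every admissible $f$ that is twice differentiable at its minimizer. Indeed, the iterates converge by (12), and the block map has derivative $W(Z)/c_N$ at the minimizer.

### B. The Speed Limit Under a Path-Length Bound

Let $\chi=0.8603\ldots$ be the solution of $\cot\chi=\chi$ in $(0,\pi/2)$, and put

$$
\nu=\frac{\pi}{2\chi\cos\chi}=2.7995\ldots
$$

**Theorem 7.** *Let $p=1$, $d\ge2$ and $s_\kappa=\max\{s\in(0,1]:J(s)\le K(s)\}$. The infimum of $\rho_{\rm s}$ over all linear algorithms with a path-length bound is*

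$$
\rho^\star=e^{-K(s_\kappa)} .
$$

*Moreover:*

*(i) Every linear algorithm with $\rho_{\rm s}<\rho^\star$ has $\limsup_T\mathcal R_T^{1/T}>1$ on some sequence of quadratics with $\mathcal P_T=0$ for all $T$.*

*(ii) We have $\rho^\star=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ if $\kappa\le3+2\sqrt2$, and $\rho^\star$ is strictly larger otherwise.*

*(iii) We have $\rho^\star\ge\sigma^\nu$ for all $\kappa$, and $\rho^\star=1-(2\nu+o(1))/\kappa$ as $\kappa\to\infty$.*

*Proof.* By (6), $K$ is strictly increasing, $K(s)/s$ is strictly decreasing, and $J(s)/s$ is increasing. As $s\to0$, we have $K\to\tau_0$ and $J\to0$. Hence $s_\kappa$ exists, $J<K$ on $(0,s_\kappa)$, and $J(s_\kappa)=K(s_\kappa)$ unless $s_\kappa=1$. Theorem 6(ii), with $s\uparrow s_\kappa$ and $\varepsilon$ small, shows that the infimum is at most $\rho^\star$.

Suppose that $\rho_{\rm s}<\rho^\star$. By (5) and Lemma 3 with $s=s_\kappa$, some $z\in\Gamma$ has $\ell(z)>J-K$. In particular, $\Gamma$ is nonempty, so $s_\kappa<1$ and $J=K$. Thus $\ell(z)>0$, and Lemma 1 proves (i). It follows that the infimum equals $\rho^\star$.

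For (ii), the integrals (6) at $s=1$ are

$$
K(1)=\int_0^{\tau_0}\frac{e^\tau\,d\tau}{\sqrt{e^{2\tau}-1}}=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad
J(1)=\frac12\int_0^1\frac{dx}{\sqrt{x(1+x)}}=\log(1+\sqrt2).
$$

Therefore $s_\kappa=1$ exactly when $\kappa\le3+2\sqrt2$.

For (iii), define the increasing concave function

$$
\Phi(y)=\int_0^y\sqrt{\frac{1+\sqrt{1+x^{-2}}}{2}}\;dx .
$$

Under the substitution $x=\frac12\sin\vartheta\tan\vartheta$, the integrand becomes $1/\sin\vartheta$, and $dx=\frac12\sin\vartheta\,(1+\sec^2\vartheta)\,d\vartheta$. Hence

$$
\Phi\big(\tfrac12\sin\vartheta\tan\vartheta\big)=\tfrac12(\vartheta+\tan\vartheta).
$$

Taking $\vartheta=\pi/2-\chi$ gives $\Phi(y^\star)=\pi/4$ at $y^\star=\frac12\chi\cos\chi$, and $\Phi(y^\star)/y^\star=\nu$.

From (6) and $\sinh\tau\ge\tau$, we have $J(s)\ge\pi s/4$ and $K(s)\le s\,\Phi(\tau_0/s)$. Thus $y=\tau_0/s_\kappa$ satisfies $\Phi(y)\ge\pi/4$, that is, $y\ge y^\star$. By concavity,

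$$
K(s_\kappa)\le\tau_0\,\Phi(y)/y\le\nu\tau_0 ,
$$

which means $\rho^\star\ge\sigma^\nu$.

Conversely, fix $y>y^\star$ and let $s=\tau_0/y$. As $\kappa\to\infty$, dominated convergence gives $K(s)/s\to\Phi(y)>\pi/4$ and $J(s)/s\to\pi/4$. Hence $s\le s_\kappa$ eventually, and $\liminf K(s_\kappa)/\tau_0\ge\Phi(y)/y$. Let $y\downarrow y^\star$ and use $\tau_0\sim2/\kappa$. ∎

A linear algorithm with one gradient per round and a path-length bound is therefore never accelerated. For any algorithm faster than $\rho^\star$, the function and gradient variation terms in the second bound of [1] cannot both be removed.

**Example 1.** Consider the Nesterov method with stepsize $1/L$ and momentum $\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, and put $\mu=1-\lambda(z)/L$. Its characteristic roots $\eta$ satisfy

$$
1/\mu=(1+\beta)\eta^{-1}-\beta\eta^{-2},
$$

and $|z|<1$ is equivalent to $\operatorname{Re}(1/\mu)>\frac{(1+\beta)^2}{4\beta}$. For $\beta\ge1/3$, the real part of the right side has maximum $\beta+\frac{(1+\beta)^2}{8\beta}$ on $|\eta|=1$. This exceeds the threshold when $\kappa>6+4\sqrt2\approx11.66$.

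By continuity, some $z$ in the disk then has a root with $|\eta|>1$. A start at rest excites this mode, since the other root is not $1$. By Lemma 1, the regret grows exponentially. The loss of the certificate observed in [1] is thus unavoidable for this tuning once $\kappa>6+4\sqrt2$.

### C. Time-Invariant Algorithms

Call (4) with $p=1$ *time-invariant* if $x_t=x_1-\sum_{r<t}h_{t-r}\nabla f_r(x_r)$ and $G(\zeta)=\sum_{j\ge1}h_j\zeta^j$ is rational. Such algorithms attain the best $\rho_{\rm s}$ and the best $\rho_{\rm v}$ separately. They do not suffice for the combined problem.

**Proposition 8.** *Let $d\ge2$ and $\kappa>3+2\sqrt2$. The infimum of $\rho_{\rm s}$ over time-invariant algorithms of all orders with a path-length bound is strictly larger than $\rho^\star$.*

The proof is given in Appendix A.

## V. EXTENSION TO MULTI-STEP AND PROJECTED ALGORITHMS

With several gradients per round, the loss is fixed during the inner steps and Lemma 1 no longer applies. A different argument gives the order of the limit, and it also covers $d=1$.

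**Theorem 9.** *Let $p,d\ge1$, and let $\rho_p^\star$ be the infimum of $\rho_{\rm s}$ over all algorithms (4) with a path-length bound. Then*

$$
\log\cosh\frac p{\sqrt\kappa}\;\le\;\log\frac1{\rho_p^\star}\;\le\;\min\Big\{\frac{12p^2}{\kappa-1},\ p\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big\}.
$$

*For $\kappa\ge2$, both sides are of order $\min\{p^2/\kappa,\ p/\sqrt\kappa\}$.*

*Proof.* The second term in the minimum follows from (5) and Lemma 3 with $s=1$. For $\kappa<4$, it is at most $6p/(\kappa-1)$. For the first term we may therefore assume $\kappa\ge4$.

Apply (1) to the losses $\frac12\lambda(z_r)\|x\|^2$ with $\|x_1\|=1$. This shows that $|Q_t|\le M$ on $[-1,1]^t$, with $M$ independent of $t$.

If a complex polynomial $g$ has degree at most $p$ and $|g|\le1$ on $[-1,1]$, then Markov's inequality gives $|g^{(k)}(1)|\le p^{2k}$. By Taylor expansion, $|g(z)|\le e^{p^2|z-1|}$. Applying this to the variables of $Q_t$ one at a time yields

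$$
|P_t(z)|\le M\,e^{tp^2|z-1|},\qquad z\in\mathbb C. \tag{14}
$$

Let $r=3(z_0-1)=6/(\kappa-1)\le2$. Consider the disk $|z-1|<r$ slit along $[1-r,1]\subset[-1,1]$. The map $\sqrt{(z-1)/r}$ sends it to a half-disk and sends $z_0$ to $1/\sqrt3$. The circle therefore has harmonic measure $\frac4\pi\arctan\frac1{\sqrt3}=\frac23$ at $z_0$.

Bound $\frac1t\log|P_t(z_0)|=0$ by its boundary integral. By (5), (14) and Fatou's lemma,

$$
0\le\tfrac13\log\rho_{\rm s}+\tfrac23\,p^2r .
$$

Thus $\log(1/\rho_{\rm s})\le12p^2/(\kappa-1)$.

For the left inequality, we use the Information-Theoretic Exact Method of Taylor and Drori [15, Thm. 3]. This is a linear method whose first query is its starting point. After $p$ gradients, the distance to the minimizer is at most $(1+qA_p)^{-1/2}$ times its initial value, where

$$
q=\frac1\kappa,\qquad A_0=0,\qquad \sqrt{A_{k+1}}=\frac{\sqrt{1+A_k}+\sqrt{1+qA_k}}{1-q}.
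$$

Write $\sqrt{qA_k}=\sinh\theta_k$. Then

$$
\sinh\theta_{k+1}\ge\frac{\sinh\theta_k+\sqrt q\cosh\theta_k}{\sqrt{1-q}}=\sinh\big(\theta_k+\operatorname{artanh}\sqrt q\big),
$$

so $\theta_p\ge p\sqrt q$. Restarting the method from $x_t$ in every round gives

$$
e_{t+1}\le\frac{e_t}{\cosh(p/\sqrt\kappa)}+\|x_t^\star-x_{t+1}^\star\| .
$$

This implies both (2) and the claimed static rate. ∎

Under a path-length bound, the accelerated rate per gradient is thus available exactly when $p$ is at least of order $\sqrt\kappa$.

The results also carry over to a closed convex set $\mathcal X$ with projection $\Pi_{\mathcal X}$. In (9), replace $\mathcal T_t$ by $\Pi_{\mathcal X}\circ\mathcal T_t\circ\Pi_{\mathcal X}$ and play $\Pi_{\mathcal X}(x_t)$. Inequality (3) then holds with the constrained minimizer, so (13) is unchanged. With $g_T=\max_{t\le T}\|\nabla f_t(x_t^\star)\|$, smoothness gives

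$$
\mathcal R_T\le C(e_1^2+\mathcal S_T)+C\,g_T\,(e_1+\mathcal P_T).
$$

On a static problem with an interior minimizer, the projections are eventually inactive and the rate is preserved.

In the other direction, our lower bounds use (1) only on quadratics with a common minimizer. Suppose that a projected algorithm reduces to (4), over each finite horizon, when it starts close enough to an interior common minimizer $x^\star$. Suppose also that it satisfies $\mathcal R_T\le C\|x_1-x^\star\|^2$ on such sequences. By homogeneity, the underlying algorithm (4) satisfies the same inequality on quadratics, so it obeys the lower bounds of Theorems 7 and 9. This inequality is what the pointwise LMI of [1] certifies when the minimizer is fixed and interior. That LMI is therefore infeasible for every faster algorithm.

## VI. CONCLUSION

For linear algorithms with one gradient per round, a path-length regret bound excludes acceleration. In dimension at least two, the best remaining rate is $e^{-K(s_\kappa)}$, which improves the exponent of gradient descent by a factor of at most $2.7995\ldots$ Linearity is essential for this conclusion, as Appendix B shows.

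We have not determined the exact optimum for time-invariant algorithms, for $d=1$, or for $p\ge2$. We have also not quantified how the period $N$ and the constant in (2) grow as the static rate approaches $\rho^\star$.

## APPENDIX

### A. Proof of Proposition 8

Consider a time-invariant algorithm with $\rho_{\rm s}<1$ and $\rho_{\rm v}\le1$, and put $\psi=z_0+\frac{2}{(L-m)G}$. Then $\psi(0)=\infty$ and

$$
\sum_{t\ge0}P_t(z)\zeta^t=\frac1{(1-\zeta)(1+\lambda(z)G(\zeta))}=\frac{\psi(\zeta)-z_0}{(1-\zeta)(\psi(\zeta)-z)} .
$$

For $z\in\overline{\mathbb D}$, every solution of $\psi(\zeta)=z$ is a pole of this function. By (5) and Lemma 1, $\psi$ therefore omits $[-1,1]$ on $|\zeta|<1/\rho_{\rm s}$ and omits $\overline{\mathbb D}$ on $|\zeta|<1$. For $z\in[-1,1]$ there is no pole at $\zeta=1$, so $\psi(1)=z_0$.

Take $s=s_\kappa<1$ and $r_\star=1/\rho^\star=e^K=e^J$. Suppose that a sequence of such algorithms has $\rho_{\rm s}\to\rho^\star$. By Montel's theorem, a subsequence of their functions converges to a meromorphic function $\psi$ on $|\zeta|<r_\star$, with $\psi(0)=\infty$ and $\psi(1)=z_0$. By Hurwitz's theorem, this limit omits $[-1,1]$, and it omits $\overline{\mathbb D}$ on $|\zeta|<1$. Define

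$$
\varphi(\zeta)=\log\frac{r_\star}{|\zeta|}-u(\psi(\zeta)).
$$

This function extends continuously, with values in $[-\infty,\infty)$, across the poles of $\psi$, including $0$. It is subharmonic off $\psi^{-1}(\Gamma)$. On $\psi^{-1}(\Gamma)$ it equals $-\log|\zeta|\le0$, and its upper limit as $|\zeta|\to r_\star$ is at most $0$. Since $\varphi(1)=0$, the maximum principle gives $\varphi=0$ on the component $U$ of the complement of $\psi^{-1}(\Gamma)$ that contains $1$.

Every boundary point of $U$ in $|\zeta|<r_\star$ then satisfies $-\log|\zeta|=0$, so it lies on the unit circle. As $U$ contains a neighborhood of $1$, it contains all points of $|\zeta|<r_\star$ off that circle. By continuity, $\varphi\equiv0$.

It follows that $\psi$ has a single pole, which is simple, and that $u(\psi(\zeta))\to0$ as $|\zeta|\to r_\star$. By Lemma 2(b), $\psi$ is a proper map of degree one onto $\hat{\mathbb C}\setminus[-1,1]$, and hence conformal. But then $u=\log(r_\star/|\psi^{-1}|)$ is harmonic near $i$, contradicting Lemma 2(d). ∎

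### B. On the Role of Linearity

A standard safeguard avoids the limit. Run $N$ heavy-ball steps from $x_t$ and test whether

$$
\|\nabla f_{t+N}(x_{t+N})\|\le\frac{1}{2\kappa}\|\nabla f_t(x_t)\| .
$$

If so, start the next block from $x_{t+N}$. Otherwise, start it from $\mathcal T_t(x_t)$.

A passed test implies $e_{t+N}\le e_t/2$. In either case, the error at the block starts contracts by $\max\{1/2,\sigma\}$, up to the path length of the block. Inside a block, the errors are bounded by a constant times the sum of $e_t$ and that path length, so (2) follows as in Theorem 6. On a static quadratic the test always passes when $N$ is large, and the rate tends to the heavy-ball rate as $N\to\infty$.
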